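# Minimax Estimation of Autoregressive Models under Additive Measurement Error: The Local Rate Can Depend on Whether the Fitted Order Is Prime

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoregressive (AR) coefficients can be corrected for measurement error when the error variance is given, but a sensitivity analysis only places this variance in an interval. We study how accurately any method can then estimate the coefficients of a stationary AR($p$) series of length $T$. The order $p$ is fixed, the innovations are i.i.d. with bounded kurtosis, and the errors are additive and i.i.d. Suppose that the error variance is known to within $\delta$ and that the errors have a bounded standardized $q$th moment, $2\le q\le4$. Put $\Delta=\max\{\delta,T^{2/q-1}\}$. Over a compact parameter set with a white noise model in its interior, the minimax rate is $\min\{\Delta,(\Delta^2/T)^{1/(4p)}\}$. When $\Delta\to0$, the corrected Yule–Walker estimator of Zhang and Yi (2020) attains this rate in probability if and only if $\Delta=O(T^{-1/(4p-2)})$. Near a model of order $k\ge1$, the rate is governed by an algebraic exponent that depends on the arithmetic of $p$ and $k$. For fixed $\delta>0$ and $p\ge4$, the local minimax rate near a model of order two is $T^{-1/(2p-3)}$ if $p$ is prime or equal to 9, and $T^{-1/(2p-2)}$ otherwise. One minimum distance estimator attains all these rates without knowledge of $k$.

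**Short title:** Minimax Rates for Contaminated Autoregressions

## 1 Introduction

Autoregressive models are often fitted to series, such as death rates or animal counts, that are recorded with error. The resulting bias is easy to remove if the error variance is known. Without validation data, however, the analyst can only name a plausible range for this variance. The lag order is uncertain too, so the fitted model may contain more lags than are needed.

Several authors have treated regular versions of this problem. Walker (1960) and Pagano (1974) gave root-$T$ consistent estimators for an AR signal of known order in white noise of unknown variance. Staudenmayer and Buonaccorsi (2005) studied corrections based on known or estimated error variances. Zhang and Yi (2020) corrected the Yule–Walker equations for additive and multiplicative errors with given parameters, and obtained root-$T$ asymptotic normality. In their analysis of COVID-19 data they tried a small and a large error variance, and they refitted AR(2) models where AR(1) models had been selected. These two checks suggest the question studied here: how far can their correction be improved when both the variance and the order are uncertain?

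It is known that the model can degenerate. Hannan (1982) found nonstandard likelihood ratio asymptotics for an AR(1) signal in noise when its coefficient is zero. Andrews and Cheng (2012) analyzed the related weakly identified ARMA(1,1) model, and Gibaud and Barraquand (2026) documented practical nonidentifiability in first-order state-space models. Yang and Wu (2026) derived minimax risks near nonidentification, including for logistic regression with an unknown error variance. The results closest in form to ours concern mixtures. Heinrich and Kahn (2018) proved that the local minimax rate for an $m$-component mixture near an $m_0$-component one is $n^{-1/(4(m-m_0)+2)}$, and Ho and Nguyen (2016) linked mixture rates to the solvability of polynomial systems. We know of no corresponding rates for contaminated autoregressions of general order.

In this article we obtain matching upper and lower bounds for fixed $p$ and additive i.i.d. errors, under the moment conditions of Section 2. The bounds show exactly when the correction of Zhang and Yi (2020) is rate optimal. If the variance is only known to lie in a fixed interval of positive length, the best uniform rate near white noise is $T^{-1/(4p)}$. Near a model of order $k\ge1$, the root-$T$ rate is attainable if and only if $k>p/2$. The local rate is never slower than $T^{-k/(4p-2k)}$, and it equals this rate if and only if $2p/k$ is an integer that is neither an odd prime nor 9. Thus, unlike the exponent of Heinrich and Kahn, it cannot be found by counting surplus parameters. We characterize the exponent for every $(p,k)$, and we evaluate it for every $p$ when $k\le2$.

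Section 2 describes the model and the estimators. Section 3 gives the minimax rates, and Section 4 evaluates the local exponent. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Model Setup and Framework

### 2.1 Time Series and Measurement Error Models

Let $\{X_t\}$ be the causal stationary solution of
$$X_t=\phi_0+\sum_{j=1}^p\phi_jX_{t-j}+\epsilon_t, \tag{1}$$
and suppose that we observe
$$X_t^*=X_t+e_t,\qquad t=1,\dots,T, \tag{2}$$
where $T>2p$. This covers the additive model $X_t^*=\alpha_0+\alpha_1X_t+e_t$ of Zhang and Yi (2020) with $\alpha_1\ne0$, because $\alpha_0+\alpha_1X_t$ is an AR series with the same coefficients $\phi=(\phi_1,\dots,\phi_p)^{\rm T}$.

Write $\sigma_\epsilon^2=\mathrm{Var}(\epsilon_t)$, $\sigma_e^2=\mathrm{Var}(e_t)$ and $\theta=(\phi,\sigma_\epsilon^2)$. Let $\Omega$ be the open set on which $\sigma_\epsilon^2>0$ and all roots of $z^p-\phi_1z^{p-1}-\dots-\phi_p$ have modulus less than one. The *order* of $\theta$ is the largest $k\ge1$ with $\phi_k\ne0$, and is zero if $\phi=0$.

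Fix a compact set $\Theta\subset\Omega$, a nominal error variance $v>0$, and constants $q\in[2,4]$ and $M>3$. Let $\delta\in[0,v]$, which may depend on $T$. The class $\mathcal M(\Theta)$ consists of all laws (1)–(2) that satisfy the following conditions.

- (R1) $\theta\in\Theta$ and $\phi_0\in\mathbb R$. The sequences $\{\epsilon_t\}$ and $\{e_t\}$ are independent, and each is i.i.d. with mean zero.
- (R2) $|\sigma_e^2-v|\le\delta$.
- (R3) $E\epsilon_t^4\le M\sigma_\epsilon^4$ and $E|e_t|^q\le M\sigma_e^q$.

Thus $[v-\delta,v+\delta]$ is the sensitivity interval, and $\delta=0$ means that the variance is known. The accuracy with which $v$ approximates the realized error variance is
$$\Delta=\max\{\delta,\;T^{2/q-1}\}. \tag{3}$$
Note that $T^{-1/2}\le\Delta\le\max\{1,v\}$.

### 2.2 Estimation of Model Parameters

Let $\gamma_j(\theta)=\mathrm{Cov}(X_t,X_{t+j})$. With $\widehat\mu^*$ the sample mean of the $X_t^*$, put
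$$\widehat\gamma_j^*=\frac1{T-j}\sum_{t=1}^{T-j}(X_t^*-\widehat\mu^*)(X_{t+j}^*-\widehat\mu^*).$$
The estimator of Zhang and Yi (2020), computed at the nominal variance, is
$$\widetilde\phi=(\widehat\Gamma^*-vI_p)^{-1}(\widehat\gamma_1^*,\dots,\widehat\gamma_p^*)^{\rm T},\qquad \widehat\Gamma^*=(\widehat\gamma^*_{|i-j|})_{i,j=1}^p. \tag{4}$$

We compare it with an estimator that uses $2p$ lags and weights lag zero according to its accuracy. Let $\widehat\theta=(\widehat\phi,\widehat\sigma_\epsilon^2)$ be a measurable minimizer over $\Theta$ of
$$D_T(\theta)=\max\Big\{\Delta^{-1}|\widehat\gamma_0^*-v-\gamma_0(\theta)|,\ \sqrt T\max_{1\le j\le2p}|\widehat\gamma_j^*-\gamma_j(\theta)|\Big\}. \tag{5}$$
Projecting sample moments on the model is a standard device; Wu and Yang (2020) use it for mixtures.

Throughout, $\|\cdot\|$ is the largest absolute coordinate of a vector, or the largest absolute coefficient of a polynomial. The minimax risk is
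$$\mathcal R_T(\Theta)=\inf_{\check\phi}\ \sup_{\mathcal M(\Theta)}E\|\check\phi-\phi\|,$$
where the infimum is over all estimators. The positive constants $c$ and $C$, and those implicit in $\asymp$, do not depend on $T$ or $\delta$.

## 3 Measurement Error and the Limits of Estimation

### 3.1 Minimax Rate over a Compact Parameter Set

**Theorem 1.** *Let $r_T=\min\{\Delta,(\Delta^2/T)^{1/(4p)}\}$.*

1. *For every compact $\Theta\subset\Omega$, $\ \sup_{\mathcal M(\Theta)}E\|\widehat\phi-\phi\|\le Cr_T$.*
2. *If $\Theta$ has an interior point of order zero, then $\mathcal R_T(\Theta)\ge cr_T$.*

Appendix A.2 contains the proof. For fixed $\delta>0$ the rate is $T^{-1/(4p)}$. The case $p=1$ agrees with the familiar weak instrument calculation for $\widehat\gamma_2^*/\widehat\gamma_1^*$. The rate is also $T^{-1/(4p)}$ when $\delta=0$ and $q=2$. Hence exact knowledge of the error variance does not improve the minimax rate unless the error tails are further restricted.

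### 3.2 Minimax Rate near an AR($k$) Model

For $\theta\in\Omega$, define a polynomial $g_\theta$ by
$$g_\theta(\cos\omega)=\sigma_\epsilon^{-2}\Big|1-\sum_{j=1}^p\phi_je^{\mathrm ij\omega}\Big|^2. \tag{6}$$
Its degree is the order of $\theta$. The spectral density of $X_t^*$ is $(1/g_\theta+\sigma_e^2)/(2\pi)$. Two models with polynomials $g,g'$, whose error variances differ by $s$, have the same spectrum exactly when $1/g+s=1/g'$, that is, when
$$(1+sg)(1-sg')=1.$$
This is impossible for nonconstant factors. The statistical difficulty depends on how nearly it can hold.

Let $\mathcal P_n$ be the set of real polynomials of degree at most $n$ with constant term one. For $1\le k\le p$ and $\tau>0$, put
$$\eta_{p,k}(\tau)=\inf\big\{\|AB-1\|:\ A,B\in\mathcal P_p,\ x^k\text{ divides }A-1,\ \|A-1\|=\tau\big\}. \tag{7}$$
This function is positive by Lemma 1 below, and it is semialgebraic by the Tarski–Seidenberg theorem. A positive semialgebraic function is asymptotic at zero to a positive multiple of a rational power (see van den Dries and Miller 1996). There is therefore a rational number $\lambda(p,k)$ such that
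$$\eta_{p,k}(\tau)\asymp\tau^{\lambda(p,k)}\qquad\text{as }\tau\downarrow0. \tag{8}$$
The choice $B=2-A$ shows that $\lambda(p,k)\ge2$.

**Theorem 2.** *Let $\theta^\circ\in\Omega$ have order $k\ge1$, let $\lambda=\lambda(p,k)$, and let $r_T=\min\{\Delta,T^{-1/(2\lambda-2)}\}$. For every closed ball $\Theta_0$ centered at $\theta^\circ$ with sufficiently small positive radius, the following hold.*

1. *If $\widehat\phi$ is computed over any compact $\Theta$ with $\Theta_0\subset\Theta\subset\Omega$, then $\sup_{\mathcal M(\Theta_0)}E\|\widehat\phi-\phi\|\le Cr_T$.*
2. *$\mathcal R_T(\Theta_0)\ge cr_T$.*

Appendix A.3 contains the proof. The rate depends on $\theta^\circ$ only through its order, and $\widehat\phi$ adapts to that order. For fixed $\delta>0$, the lower bounds in Theorems 1 and 2 need only Gaussian innovations and errors. The same rates therefore hold in the Gaussian state-space model.

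### 3.3 Optimality of the Corrected Estimating Equations

The estimator (4) need not have a finite mean, so we assess it in probability. Our lower bounds come from pairs of laws at total variation distance at most $1/2$, so they also hold in probability.

**Theorem 3.** *Suppose that $\Delta\to0$.*

1. *In the setting of Theorem 1(2), $\widetilde\phi-\phi=O_p(r_T)$ uniformly over $\mathcal M(\Theta)$ if and only if $\Delta=O(T^{-1/(4p-2)})$.*
2. *In the setting of Theorem 2, $\widetilde\phi-\phi=O_p(r_T)$ uniformly over $\mathcal M(\Theta_0)$ if and only if $\Delta=O(T^{-1/(2\lambda-2)})$.*

Appendix A.4 contains the proof. Below these thresholds, no method improves the worst-case rate of (4). Above them, (5) does. For example, if the variance is known and $q>2$, the condition in part 1 reads $q\ge2+2/(4p-3)$.

## 4 Evaluation of the Local Exponent

**Theorem 4.** *Let $1\le k\le p$.*

1. *We have $2\lfloor p/k\rfloor\le\lambda(p,k)\le2p/k$. Moreover, $\lambda(p,k)=2$ if and only if $k>p/2$.*
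2. *If $2p/k$ is an integer that is neither an odd prime nor $9$, then $\lambda(p,k)=2p/k$. In all other cases, $\lambda(p,k)\le(2p-1)/k$.*
3. *If $p=9$, or if $p\ge5$ is prime, then $\lambda(p,2)=p-\tfrac12$.*

Appendix A.5 contains the proof. Take $\delta>0$ fixed. Near a model of order one, the minimax rate is $T^{-1/(4p-2)}$. In particular, passing from an AR(1) fit to an AR(2) fit changes it from $T^{-1/2}$ to $T^{-1/6}$. Near a model of order two,
$$\mathcal R_T(\Theta_0)\asymp\begin{cases}T^{-1/2},&p=2,3,\\ T^{-1/(2p-3)},&p=9\text{ or }p\ge5\text{ prime},\\ T^{-1/(2p-2)},&\text{otherwise}.\end{cases}$$

**Table 1.** The local minimax rate $T^{-1/d}$ near a model of order two, for fixed $\delta>0$.

| Fitted order $p$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 | 16 | 17 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $d$ | 2 | 2 | 6 | 7 | 10 | 11 | 14 | 15 | 18 | 19 | 22 | 23 | 26 | 28 | 30 | 31 |

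Arithmetic enters as follows. The value $\lambda=2p/k$ requires the vertices of a regular $2p$-gon to be divided into two equal sets, one for each competing model. Each set must be closed under conjugation, and its first nonzero power sum must be the $k$th. This is a question about vanishing sums of roots of unity (Lam and Leung 2000). When $k=2$, $p\ge5$ and no such division exists, the least favorable models come instead from the roots of a trinomial.

For $p=5$ this second construction is explicit. With $b=5^{-1/4}$, let
$$A=1+x^2+bx^3+\tfrac12(1-b^2)x^4+(b+\tfrac12b^3)x^5.$$
The coefficients of $x^6$, $x^7$ and $x^8$ in $1/A$ vanish. Truncating $1/A$ at degree five therefore gives $B\in\mathcal P_5$ with $AB=1+O(x^9)$.

## 5 Discussion

Under additive error, the correction of Zhang and Yi (2020) is rate optimal when the sensitivity interval is narrow enough and the errors have enough moments. Outside that range, the autocovariances up to lag $2p$ suffice to reach the best possible rate. These are statements about uniform accuracy. They do not exclude faster convergence at a fixed parameter value, and we make no claim about sharp constants.

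Two questions remain open. First, Theorem 4 does not evaluate $\lambda(p,k)$ for every pair with $3\le k\le p/2$. The smallest unresolved case is $4\le\lambda(7,3)\le13/3$. Second, our lower bounds compare Gaussian laws. They do not transfer to multiplicative error, where the observations are in general not Gaussian.

## A Appendix

### A.1 Preliminary Results

For polynomials of bounded degree, $\|FG\|\asymp\|F\|\|G\|$. Let $\mathcal V$ be the space of real polynomials of degree at most $p$ that vanish at zero.

Write $F\in\mathcal P_n$ as $\prod_{i=1}^n(1-z_ix)$. We call the complex numbers $z_i$, some of which may be zero, the *nodes* of $F$. Put $S_j(F)=\sum_iz_i^j$. Then
$$\log F=-\sum_{j\ge1}S_j(F)x^j/j. \tag{S.1}$$
Hence $F-1$ vanishes at zero to order exactly $k$ if and only if $S_1(F)=\dots=S_{k-1}(F)=0\ne S_k(F)$.

**Lemma 1.**

1. *Let $A,B\in\mathcal P_p$ with $\eta=\|AB-1\|<1/(2p)$, and let $h$ be the largest modulus of a node of $AB$. Then $h^{2p}\le2p\eta<1$. If $x^k$ divides $A-1$, then $\|A-1\|\le2^ph^k\le C\eta^{k/(2p)}$.*
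2. *There is $A_1\in\mathcal P_p$ with $S_1(A_1)\ne0$ and $A_1(x)A_1(-x)=1\pm x^{2p}$.*

*Proof.* The nodes are the roots of $z^{2p}(AB)(1/z)$, so $h^{2p}\le2p\eta\max(1,h)^{2p-1}$. This excludes $h\ge1$ and gives the first bound. The coefficient of $x^j$ in $A$ has modulus at most $\binom pjh^j$, which gives the second.

For part 2, take the nodes $\exp\{\mathrm i\pi(2j-p-1)/(2p)\}$, $1\le j\le p$. They are closed under conjugation and have positive real parts. Together with their negatives, they are the roots of $z^{2p}=(-1)^{p+1}$. ∎

By the Fejér–Riesz factorization, $\theta\mapsto g_\theta$ is a smooth bijection from $\Omega$ onto the open cone of real polynomials of degree at most $p$ that are positive on $[-1,1]$. Its inverse is smooth, because
$$\gamma_j(\theta)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\cos j\omega}{g_\theta(\cos\omega)}\,d\omega$$
and the Yule–Walker equations recover $\theta$ from these numbers. Rescaling $g_\theta$ changes only $\sigma_\epsilon^2$. Therefore, for $\theta,\theta'\in\Theta$ with polynomials $g,g'$,
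$$\|\phi-\phi'\|\asymp\|g/g(0)-g'/g'(0)\|. \tag{S.2}$$

For real $s$, put $Q=g'-g+sgg'$. Then
$$\frac1g+s-\frac1{g'}=\frac Q{gg'},\qquad(1+sg)(1-sg')=1-sQ,\qquad(1+sg)g'=g+Q. \tag{S.3}$$
Suppose that $1+sg=uA$ with $u\ne0$ and $A\in\mathcal P_p$. Dividing the last identity by its value at zero gives $Ag'/g'(0)=(g+Q)/\{g(0)+Q(0)\}$. For small $\|Q\|$, this and (S.2) yield
$$\|\phi-\phi'\|+\|Q\|\asymp\|A-1\|+\|Q\|. \tag{S.4}$$

**Lemma 2.** *For $\theta,\theta'\in\Theta$, let $s=\gamma_0(\theta')-\gamma_0(\theta)$ and $\rho=\max_{1\le j\le2p}|\gamma_j(\theta)-\gamma_j(\theta')|$. There is $\rho_0>0$ such that, whenever $\rho\le\rho_0$, one can find $\tau\in\mathbb R$ and $B\in\mathcal P_p$ for which $A=1+\tau\{g-g(0)\}$ satisfies*
$$|\tau|\le C|s|,\qquad\|AB-1\|\le C|\tau|\rho,\qquad\|\phi-\phi'\|\le C(\rho+\|A-1\|).$$

*Proof.* Write $Q(\cos\omega)=\sum_{j=0}^{2p}b_j\cos j\omega$. The first identity in (S.3) and the choice of $s$ give
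$$c\|Q\|^2\le\frac1{2\pi}\int_{-\pi}^\pi\frac{Q^2}{gg'}(\cos\omega)\,d\omega=\sum_{j=1}^{2p}b_j\{\gamma_j(\theta)-\gamma_j(\theta')\}\le C\|Q\|\rho.$$
Thus $\|Q\|\le C\rho$.

The numbers $s$, $u=1+sg(0)$ and $u'=1-sg'(0)$ are bounded. For small $\rho_0$ we have $uu'=1-sQ(0)\ge1/2$, so $|u|\asymp|u'|\asymp1$. Take $\tau=s/u$, $A=(1+sg)/u$ and $B=(1-sg')/u'$. Then $AB-1=-s\{Q-Q(0)\}/(uu')$, which gives the second bound. The third follows from (S.4). ∎

**Lemma 3.** *At the true parameter $\theta$, $ED_T(\theta)\le C$ uniformly over $\mathcal M(\Theta)$.*

*Proof.* Let $Y_t=X_t-EX_t$ and $0\le j\le2p$. The moving average coefficients of $Y_t$ decay geometrically, uniformly on $\Theta$. Hence replacing $\widehat\mu^*$ by $EX_t$ changes $\widehat\gamma_j^*$ by $O(1/T)$ in $L^1$. By the same decay and (R3), the average of $Y_tY_{t+j}$ has variance $O(1/T)$.

Each of the sequences $Y_te_{t+j}$, $e_tY_{t+j}$ and, for $j\ge1$, $e_te_{t+j}$ is centered and uncorrelated, with bounded variance. Their averages are $O(T^{-1/2})$ in $L^2$.

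It remains to treat $T^{-1}\sum_te_t^2-v$. For independent centered variables and $1\le r\le2$, we have $E|\sum\xi_t|^r\le2\sum E|\xi_t|^r$ (von Bahr and Esseen 1965). Taking $r=q/2$ bounds the $L^1$ norm of this term by $\delta+CT^{2/q-1}\le C\Delta$. ∎

**Lemma 4.** *Let $\theta^\circ$ be an interior point of $\Theta$, and put $a^\circ=g_{\theta^\circ}-g_{\theta^\circ}(0)$. There is $c_1>0$ with the following property. If $a\in\mathcal V$, $B\in\mathcal P_p$ and $\tau\in\mathbb R$ satisfy*
$$\|a-a^\circ\|\le c_1,\qquad0<|\tau|\le c_1\Delta,\qquad\|(1+\tau a)B-1\|\le c_1|\tau|T^{-1/2},$$
*then $\mathcal R_T(\Theta)\ge c\|\tau a\|$.*

*Proof.* **Step 1.** We show that, for a small constant $c_0\in(0,1]$ and all $\theta,\theta'\in\Theta$,
$$|s|\le c_0\Delta\ \text{ and }\ \|Q\|\le c_0T^{-1/2}\quad\Longrightarrow\quad\mathcal R_T(\Theta)\ge\tfrac14\|\phi-\phi'\|. \tag{S.5}$$
Exchanging $\theta$ and $\theta'$ if necessary, we may assume $s\ge0$. For small $c_0$ we have $s\le v/2$. Let $P$ and $P'$ be the centered Gaussian laws with parameters $\theta$ and $\theta'$ and error variances $v$ and $v-s$.

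By (S.3), their spectral densities differ by at most $C\|Q\|$. Their covariance matrices $\Sigma,\Sigma'$ therefore differ by at most $C\|Q\|$ in operator norm, and both dominate $(v/2)I_T$. The eigenvalues $d_i$ of $\Sigma'^{-1}\Sigma$ are thus $1+O(\|Q\|)$. The Kullback–Leibler divergence is
$$\tfrac12\sum_i(d_i-1-\log d_i)\le CT\|Q\|^2\le Cc_0^2.$$
By Pinsker's inequality, the total variation distance is at most $1/4$ for small $c_0$.

If $s\le\delta$, both laws belong to $\mathcal M(\Theta)$. Otherwise $\Delta=T^{2/q-1}$, and we restore the missing variance by rare large values, as in standard lower bounds for a mean (Devroye et al. 2016). Add to the errors of $P'$ independent variables $\xi_t$ that equal $\pm2\sqrt{sT}$ with probability $1/(8T)$ each, and zero otherwise. The error variance becomes $v$, and
$$E|\xi_t|^q=(4sT)^{q/2}/(4T)\le(4c_0)^{q/2}.$$
A standard normal variable has $q$th absolute moment at most $3<M$. By Minkowski's inequality, (R3) holds for small $c_0$. The probability that some $\xi_t$ with $1\le t\le T$ is nonzero is at most $1/4$.

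In both cases we have two laws in $\mathcal M(\Theta)$ at total variation distance at most $1/2$. Le Cam's two-point bound gives (S.5). Taking $s=0$ and changing $\phi_1^\circ$ by a small multiple of $T^{-1/2}$ also shows that $\mathcal R_T(\Theta)\ge cT^{-1/2}$.

**Step 2.** Put $b=g_{\theta^\circ}(0)$, $A=1+\tau a$, and
$$s=\frac{\tau}{1-\tau b},\qquad u=1+sb,\qquad g=b+a,\qquad g'=\frac{1-B/u}{s}.$$
Then $1+sg=uA$ and $1-sg'=B/u$. Hence $sQ=1-AB$, and $\|Q\|\le Cc_1T^{-1/2}$. Since $uAg'=g+Q$ and $\|uA-1\|\le Cc_1$, we also have $\|g'-g\|\le Cc_1$.

For small $c_1$, both $g$ and $g'$ therefore correspond to points of $\Theta$, and (S.5) applies. By (S.4) and Step 1,
$$\|\tau a\|\le C(\|\phi-\phi'\|+T^{-1/2})\le C\mathcal R_T(\Theta).\qquad∎$$

### A.2 The Proof of Theorem 1

**Proof of Theorem 1(1).** Lemma 2 and Lemma 1(1) with $k=1$ give, for sufficiently small $\rho$,
$$\|\phi-\phi'\|\le C\big[\rho+\min\{|s|,(|s|\rho)^{1/(2p)}\}\big]. \tag{S.6}$$
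For larger $\rho$ the bound holds because $\Theta$ is bounded.

Let $\theta$ be the true parameter, $\theta'=\widehat\theta$ and $Z=D_T(\theta)$. Since $D_T(\widehat\theta)\le Z$,
$$|s|\le2Z\Delta,\qquad\rho\le2ZT^{-1/2}. \tag{S.7}$$
As $r_T\ge T^{-1/2}$, we get $\|\widehat\phi-\phi\|\le C(1+Z)r_T$. Lemma 3 completes the proof.

**Proof of Theorem 1(2).** At a point of order zero, $a^\circ=0$. Take $A_1$ from Lemma 1(2), and set
$$h=c_2r_T,\qquad\tau=c_1\Delta,\qquad a=\{A_1(hx)-1\}/\tau,\qquad B=A_1(-hx).$$
Then $\|\tau a\|\asymp h$, $\|a\|\le Cc_2/c_1$, and
$$\|(1+\tau a)B-1\|=h^{2p}\le c_2^{2p}\Delta T^{-1/2}.$$
For a small constant $c_2$, Lemma 4 applies and gives $\mathcal R_T(\Theta)\ge cr_T$. ∎

### A.3 The Proof of Theorem 2

Here $a^\circ=g_{\theta^\circ}-g_{\theta^\circ}(0)$ has degree $k$, whereas (7) concerns polynomials divisible by $x^k$. We connect the two by transforming the nodes.

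**Step 1.** For $w\in\mathbb R^n$, let $\psi(z)=w_1z+\dots+w_nz^n$. If $F$ has nodes $z_i$, let $F^w=\prod_i\{1-\psi(z_i)x\}$. By the theorem on symmetric polynomials, the coefficients of $F^w$ are real polynomials in $w$ and the coefficients of $F$. Also $1^w=1$ and $(AB)^w=A^wB^w$. Hence, for bounded $w$ and $\|AB-1\|\le1$,
$$\|A^wB^w-1\|\le C\|AB-1\|. \tag{S.8}$$

For $a=\sum_ja_jx^j\in\mathcal V$, the quotient
$$G(w,a,\tau)=\{(1+\tau a)^w-1\}/\tau$$
is polynomial in $(w,a,\tau)$. By (S.1), $S_j(1+\tau a)=-\tau ja_j+O(\tau^2)$ for every $j\ge1$, where $a_j=0$ for $j>p$. Moreover $S_m(F^w)=\sum_j([z^j]\psi^m)S_j(F)$, where $[z^j]$ extracts a coefficient. The coefficient of $x^m$ in $G(w,a,0)$ is therefore
$$\frac1m\sum_jja_j\,[z^j]\psi^m.$$

Suppose that $a$ has degree exactly $n$. This coefficient is zero for $m>n$, and is $a_nw_1^n$ for $m=n$. For $m=n+1-i$ with $2\le i\le n$, it is $na_nw_1^{n-i}w_i$ plus a polynomial in $w_1,\dots,w_{i-1}$. The system is triangular. Thus $w\mapsto G(w,a,0)$ is a diffeomorphism from $\{w_1>0\}$ onto the set of polynomials in $\mathcal V$ of degree $n$ whose leading coefficient has the sign of $a_n$.

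**Step 2.** We show that, for $a$ near $a^\circ$, small $|\tau|$ and all $B\in\mathcal P_p$,
$$\|(1+\tau a)B-1\|\ge c|\tau|^\lambda. \tag{S.9}$$
By Step 1, there is $w^\circ\in\mathbb R^k$ with $G(w^\circ,a^\circ,0)=\pm x^k$. Apply the implicit function theorem to the coefficients of $x,\dots,x^k$. For every $(a,\tau)$ near $(a^\circ,0)$, it gives $w$ near $w^\circ$ such that $G(w,a,\tau)$ equals $\pm x^k$ plus terms of higher degree.

Then $(1+\tau a)^w-1$ is divisible by $x^k$ and has norm of order $|\tau|$. By (8), $\|(1+\tau a)^wB^w-1\|\ge c|\tau|^\lambda$. If the left side of (S.9) is at most one, (S.8) gives the claim. Otherwise the claim is trivial.

**Step 3.** Let $\mathcal U$ be any neighborhood of $a^\circ$ in $\mathcal V$, and put
$$f(y)=\inf\{\|(1+\tau a)B-1\|:\ |\tau|=y,\ a\in\mathcal U,\ B\in\mathcal P_p\}.$$
We show that $f(y)=O(y^\lambda)$ as $y\downarrow0$. It suffices to prove this along a subsequence of any given sequence $y_i\downarrow0$.

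By (8), there are $a^{(i)}\in\mathcal V$, divisible by $x^k$ and of norm one, and $B_i\in\mathcal P_p$, such that $\|(1+y_ia^{(i)})B_i-1\|\le Cy_i^\lambda$. Along a subsequence, $a^{(i)}$ converges to some $a^*$ of degree $n\ge k$. The interior of $\mathcal U$ contains a polynomial $a^\dagger$ of degree exactly $n$. By Step 1, there is $w$ with $G(w,a^*,0)=\pm a^\dagger$. Then
$$(1+y_ia^{(i)})^w=1\pm y_i\{a^\dagger+o(1)\},$$
and (S.8) gives $f(y_i)=O(y_i^\lambda)$ along the subsequence.

**Step 4.** For part 1, apply Lemma 2 with $\theta\in\Theta_0$ and $\theta'\in\Theta$. If the ball is small, then $a=g-g(0)$ lies in the neighborhood of Step 2, and $\|a\|\ge\|a^\circ\|/2$. For small $\rho$, Lemma 1(1) gives $|\tau|\le C\rho^{1/(2p)}$, so (S.9) applies. Thus $c|\tau|^\lambda\le C|\tau|\rho$, and
$$\|\phi-\phi'\|\le C\big[\rho+\min\{|s|,\rho^{1/(\lambda-1)}\}\big].$$
For larger $\rho$ this again holds by boundedness. Since $\lambda\ge2$, (S.7) gives $\|\widehat\phi-\phi\|\le C(1+Z)r_T$, and Lemma 3 applies.

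For part 2, take $c_1$ from Lemma 4 for the set $\Theta_0$. Let $\mathcal U$ be the ball about $a^\circ$ of radius $\min\{c_1,\|a^\circ\|/2\}$. Step 3 with $y=c_2r_T$ gives $a\in\mathcal U$, $B\in\mathcal P_p$ and $|\tau|=y$ such that
$$\|(1+\tau a)B-1\|\le Cc_2^{\lambda-1}|\tau|T^{-1/2}.$$
For a small constant $c_2$, Lemma 4 yields $\mathcal R_T(\Theta_0)\ge cr_T$. ∎

### A.4 The Proof of Theorem 3

In each part, the stated condition is equivalent to $\Delta=O(r_T)$. Put $d_T=\widehat\gamma_0^*-v-\gamma_0(\theta)$ and $\Gamma=(\gamma_{|i-j|}(\theta))_{i,j=1}^p$. The eigenvalues of $\Gamma$ are uniformly bounded above and away from zero. By Lemma 3, $d_T=O_p(\Delta)$ and
$$\widetilde\phi-\phi=-d_T(\Gamma+d_TI_p)^{-1}\phi+O_p(T^{-1/2})=O_p(\Delta) \tag{S.10}$$
uniformly. This proves sufficiency.

Conversely, suppose that $\Delta/r_T\to\infty$ along a subsequence. Then $\sqrt T\Delta\to\infty$ along it. Fix a parameter with $\phi\ne0$, and take Gaussian innovations. Use the errors of the second law in Step 1 of Lemma 4, with $s=c_0\Delta$. With probability at least $3/4$, all the errors equal their Gaussian parts, which have variance $v-s$. On this event $d_T=-c_0\Delta+O_p(T^{-1/2})$. By (S.10), $\|\widetilde\phi-\phi\|\ge c\Delta$ with probability at least $3/4-o(1)$. ∎

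### A.5 The Proof of Theorem 4

We use two consequences of (7) and (8).

- *Scaling.* Suppose that $A,B\in\mathcal P_p$, that $A-1$ vanishes at zero to order exactly $k$, and that $x^m$ divides $AB-1$. The pairs $A(hx),B(hx)$ with $h\downarrow0$ show that $\lambda(p,k)\ge m/k$.
- *Substitution.* Replacing $x$ by $x^\ell$ shows that $\lambda(p',\ell k)\ge\lambda(p,k)$ whenever $p'\ge\ell p$.

**Proof of Theorem 4(1).** Lemma 1(1) gives $\lambda(p,k)\le2p/k$. Lemma 1(2) and scaling give $\lambda(p,1)=2p$. Substitution then gives $\lambda(p,k)\ge2\lfloor p/k\rfloor$, which is at least 4 when $k\le p/2$.

Now let $k>p/2$. Write $A=1+a$, where $x^k$ divides $a$ and $\|a\|\le1$, and put $\eta=\|AB-1\|$. Since $(1-a)A\equiv1$ modulo $x^{p+1}$, we have $B\equiv(1-a)AB$ modulo $x^{p+1}$. Hence $\|B-(1-a)\|\le C\eta$, and so $AB-1=-a^2+O(\eta)$. This gives $\|a\|^2\le C\eta$, and therefore $\lambda(p,k)=2$.

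**Proof of Theorem 4(2).** Call $(p,k)$ *splittable* if there are $A,B\in\mathcal P_p$ such that $AB=1\pm x^{2p}$ and $A-1$ vanishes at zero to order exactly $k$. By scaling and part 1, a splittable pair has $\lambda(p,k)=2p/k$.

**Step 1.** *If $(p,k)$ is not splittable, then $\lambda(p,k)\le(2p-1)/k$.*

Suppose otherwise. Then there is a sequence of pairs $A,B$, with $x^k$ dividing $A-1$, such that
$$0<\tau=\|A-1\|\to0,\qquad\eta=\|AB-1\|=o(\tau^{(2p-1)/k}).$$
Let $h$ be as in Lemma 1, and put $\kappa=\eta/h^{2p-1}$. That lemma gives $\tau\le Ch^k$, so $\kappa\to0$. It also gives $h\le2p\kappa$.

In $A(x/h)B(x/h)$, the coefficients of $x,\dots,x^{2p-1}$ have modulus at most $\kappa$. This polynomial has a node of modulus one, so its top coefficient has modulus $1+O(\kappa)$. Along a subsequence it therefore equals $1\pm x^{2p}+O(\kappa)$, with a fixed sign. The nodes of $1\pm x^{2p}$ are simple, so they move by $O(\kappa)$ under this perturbation.

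Along a further subsequence, $A(x/h)=A_0(x)+O(\kappa)$ for a fixed factor $A_0$ of $1\pm x^{2p}$ of degree $p$. As a limit, $A_0$ is real and $x^k$ divides $A_0-1$. Since $(p,k)$ is not splittable, the coefficient of $x^k$ in $A_0$ is zero. Hence $\tau\le C(h^k\kappa+h^{k+1})\le Ch^k\kappa$. As $(2p-1)/k\ge1$, it follows that
$$\tau^{(2p-1)/k}\le Ch^{2p-1}\kappa=C\eta,$$
which is a contradiction.

**Step 2.** *If $n=2p/k$ is an integer other than an odd prime or 9, then $(p,k)$ is splittable.*

If $n$ is even, apply Lemma 1(2) in degree $n/2$ and replace $x$ by $x^k$. If $n$ is odd, then $k$ is even, and it suffices to split $(n,2)$ and replace $x$ by $x^{k/2}$.

For odd $n$, write $n=n_1n_2$ with $n_1\ge3$ and $n_2\ge5$. Let
$$K=\{z:\ z^{n_1}=e^{2\pi\mathrm ij/n_2}\text{ for }j=1\text{ or }j=2\}.$$
This set consists of $2n_1$ of the $n$th roots of unity, and it is disjoint from its conjugate $\bar K$. Since $n$ is odd, the numbers $\mathrm{Re}\,z^2$, $z\in K$, are distinct. They sum to zero because $K$ is a union of regular $n_1$-gons. Let $K_+$ consist of the $n_1$ elements with the largest values, so that $\sum_{z\in K_+}\mathrm{Re}\,z^2>0$.

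As nodes of $A$, take the $n$th roots of unity outside $K\cup\bar K$, together with $\pm z$ and $\pm\bar z$ for $z\in K_+$. These are $n$ distinct $2n$th roots of unity, closed under conjugation. The first group is a union of regular $n_1$-gons, so it contributes nothing to $S_1$ or $S_2$. Thus
$$S_1(A)=0,\qquad S_2(A)=4\sum_{z\in K_+}\mathrm{Re}\,z^2>0.$$
Take $B=(1-x^{2n})/A$.

**Step 3.** *If $(p,k)$ is splittable, then $n=2p/k$ is an integer and is not an odd prime.*

Put $N=2p$ and $\zeta=e^{2\pi\mathrm i/N}$. Write the nodes of $AB$ as $\nu\zeta^m$, $0\le m<N$. Set $\chi(m)=1$ for the nodes of $A$ and $\chi(m)=-1$ for those of $B$, and extend $\chi$ periodically to $\mathbb Z$. Let $\widehat\chi(j)=\sum_{m=0}^{N-1}\chi(m)\zeta^{jm}$.

We have $\widehat\chi(0)=0$, and $\nu^j\widehat\chi(j)=2S_j(A)$ for $0<j<N$. Hence $\widehat\chi(j)=0$ for $0\le j<k$, and $\widehat\chi(k)\ne0$. Since $\chi$ is integer valued and cyclotomic polynomials are irreducible over $\mathbb Q$, the vanishing of $\widehat\chi(j)$ depends only on $\gcd(j,N)$.

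It follows that $k$ divides $N$. It also follows that $\widehat\chi(j)\ne0$ only when the order of $\zeta^j$ lies between 2 and $n$. By Fourier inversion,
$$\chi=f_2+\dots+f_n,\qquad f_n\ne0,$$
where $f_d$ is a linear combination of the sequences $m\mapsto\xi^m$ with $\xi$ a primitive $d$th root of unity.

Suppose that $n$ is an odd prime or 9, and let $L=\mathrm{lcm}(1,\dots,n-1)$. Then $n$ does not divide $L$. Therefore
$$H(m)=\chi(m+L)-\chi(m)=f_n(m+L)-f_n(m)$$
has period $n$ and is nonzero at some $m_0$. Wherever $H(m)\ne0$, we have $\chi(m)=-H(m)/2$. Consequently,
$$\chi\text{ is constant on }m_0+n\mathbb Z. \tag{S.11}$$

If $n$ is an odd prime, then $\chi-f_n$ has period $L$, which is coprime to $n$. By (S.11), $\chi-f_n$ is constant. Then $\chi$ is a sequence of signs with odd period $n$ and mean zero, which is impossible.

**Step 4.** *If $n=9$, then $(p,k)$ is not splittable.*

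Suppose that it is. The map $\xi\mapsto\xi^9$ permutes the primitive $d$th roots of unity for $d=4,5,7,8$, and it takes values in $\{1,-1\}$ for $d=2,3,6,9$. Distinct geometric sequences are linearly independent. Hence (S.11) forces
$$\chi=f_2+f_3+f_6+f_9. \tag{S.12}$$
In particular, $\chi$ has period 18. The nodes of $A$ and of $B$ are then invariant under multiplication by $\zeta^{18}$, so both are polynomials in $x^{N/18}$. It therefore suffices to exclude $(p,k)=(9,2)$.

In this case $A$ and $B$ have odd degree, so each has a real node. Hence $AB=1-x^{18}$, and we may take $\nu=1$. Then $\chi(-m)=\chi(m)$ and $\chi(0)\ne\chi(9)$. Let
$$W=\{m\in\mathbb Z/18\mathbb Z:\ \chi(m)=\chi(m+9)\}.$$
By (S.12), $\chi(m)-\chi(m+9)=2(f_2+f_6)(m)$, which changes sign under $m\mapsto m+3$. Thus $W$ is a union of residue classes modulo 3. It is symmetric and omits 0. It is nonempty, since otherwise $\widehat\chi(2)=0$. So $W$ consists of the twelve residues not divisible by 3.

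Outside $W$ the values of $\chi$ cancel in pairs, so $\sum_{m\in W}\chi(m)=0$. However, $W$ is the disjoint union of the three four-element sets $\{\pm m,9\pm m\}$ with $m=1,2,4$, and $\chi$ is constant on each. The sum is therefore four times an odd number, which is a contradiction. Steps 1–4 prove part 2.

**Proof of Theorem 4(3).** The upper bound is part 2. By scaling, it suffices to find, for every odd $p\ge5$, polynomials $A,B\in\mathcal P_p$ such that $S_1(A)=0$, $S_2(A)\ne0$, and $x^{2p-1}$ divides $AB-1$.

**Step 1.** Let $N=2p$. For $r\in[-1,1]$, put
$$\beta=1+r+\dots+r^{N-1}\in[0,N],\qquad F_r(z)=z^N-1-\beta(z-1).$$
The numbers 1 and $r$ are roots of $F_r$, and form a double root when $r=1$. By strict convexity, these are all the real roots, counted with multiplicity. A multiple root is also a root of
$$z\frac{dF_r}{dz}-NF_r=(N-1)\beta z+N(1-\beta),$$
and is therefore real.

Hence there are $p-1$ simple roots $z_j(r)$ in the upper half-plane. They are continuous in $r$, and we label them so that $z_j(-1)=e^{\mathrm i\pi j/p}$. For $r>-1$ we have $\mathrm{Im}\,z_j^N=\beta\,\mathrm{Im}\,z_j>0$. By continuity,
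$$\pi j/p\le\arg z_j\le\pi(j+\tfrac12)/p. \tag{S.13}$$

We need two bounds on the modulus of a root $z$. First, $|z|^N\le1+N(|z|+1)$, which gives $|z|\le1.3$ when $p\ge7$.

Second, if $\pi/4\le\arg z\le\pi/2$, then $|z|^2>0.85$. To see this, assume $|z|\le1$. The point $z^N$ lies on the line through 1 and $z$. The distance of that line from the origin is $\mathrm{Im}\,z/|z-1|\ge|z|/2$. Thus $|z|^{N-1}\ge1/2$, and $|z|^2\ge2^{-2/9}>0.85$.

**Step 2.** Let $J$ be the set of integers in $(p/4,3p/4)$, with $(p+1)/2$ removed when $p\equiv3\pmod4$. Then $|J|=(p-1)/2$. Put
$$U(r)=2\sum_{j\in J}\mathrm{Re}\,z_j(r),\qquad V(r)=2\sum_{j\in J}\mathrm{Re}\{z_j(r)^2\}.$$
We claim that $V(r)<-1$ for all $r\in[-1,1]$.

If $p\equiv1\pmod4$, then (S.13) places all the arguments in $[\pi/4,3\pi/4]$, so no term of $V$ is positive. The term $j=(p-1)/2$ gives
$$V\le-2(0.85)\cos(\pi/5)<-1.$$

If $p\equiv3\pmod4$, then $p\ge7$. Only the term $j=(3p-1)/4$ can be positive, and for it $\mathrm{Re}\,z_j^2\le1.69\sin\{\pi/(2p)\}$. Keeping also the terms $j=(p-1)/2$ and $j=(p-3)/2$, we obtain
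$$V\le2\big[1.69\sin(\pi/14)-0.85\{\cos(\pi/7)+\cos(3\pi/7)\}\big]<-1.$$

**Step 3.** By the symmetry $j\mapsto p-j$, the value $U(-1)$ is 0 when $p\equiv1\pmod4$, and is $2\sin\{\pi/(2p)\}$ otherwise. In both cases $|U(-1)|<1$. The continuous function $\{r+U(r)\}\{1+U(r)\}$ is thus negative at $r=-1$ and nonnegative at $r=1$. Hence there are $r$ and $z_0\in\{r,1\}$ with $z_0+U(r)=0$.

Let $A$ have the $p$ nodes $z_0$ and $z_j,\bar z_j$ for $j\in J$. Let $B$ have the other $p$ roots of $F_r$ as its nodes. Both polynomials are real, and
$$S_1(A)=0,\qquad S_2(A)=z_0^2+V(r)<0,\qquad AB=1-\beta x^{2p-1}+(\beta-1)x^{2p}.$$
Therefore $\lambda(p,2)\ge(2p-1)/2$. ∎
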